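\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\hat S}

\begin{document}

\title{On the Operational Rate-Distortion-Complexity Tradeoff for
Randomly Labeled Semantic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semantic communication spends computation to save bandwidth. The
rate-distortion-complexity (RDC) function of Chai, Xiao and Shi models this
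exchange by using a mutual information $I(X;U)$ as a proxy for the cost of the
encoder. This paper proves a coding theorem in which the cost is an actual
number of operations. A task consists of $N$ equally likely raw signals of
$o(N/\log^2N)$ bits, each carrying a label from a finite alphabet. An encoder
is a circuit or a finite-precision feedforward program that processes a block
of signals. For independent random labels and $N\to\infty$, we show that the
least rate of an encoder with $\theta_cN/\log N$ operations per block is exactly
the RDC function under the constraint $I(X;U)\le\theta_c$. The converse allows
any block length, feedback, and an unlimited decoder that knows all labels.
Achievability holds for every labeling with the same statistics. We then
determine when computation can be moved to the receiver. This requires a rate of
order $\log N$ without feedback, but only of order $\log\log N$ with feedback
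whose sole cost is the work of reading it. At both scales we obtain the complete
first-order tradeoff among rate, fidelity, encoder size and decoder size, and an
early-exit architecture attains it. We evaluate the tradeoffs for binary
symmetric sources and extend the bounded-rate theorem to Gaussian sources.
\end{abstract}

\section{Introduction}

A semantic transmitter sends what the receiver needs for a task and discards the
rest of the signal. The saving in bandwidth can be large, but the meaning has to
be extracted before it can be sent. Indirect rate-distortion theory
\cite{witsenhausen,liu} treats this extraction as free. For a small device it is
often the main expense, and the designer needs to know how many operations are
required to meet a given rate and fidelity.

Chai, Xiao and Shi \cite{chai} proposed the RDC function as an answer. For a
chain $S\to X\to U\to\hS$ of meaning, observation, representation and recovery,
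they minimize $I(U;\hS)$ under fidelity constraints and a bound on $I(X;U)$. They
motivate the last quantity by the minimum description length (MDL) principle and
compare it experimentally with counts of floating-point operations (FLOPs).

Three questions remain. Is the RDC function the limit of a coding problem with a
complexity constraint? Does $I(X;U)$ count operations? And can a powerful
receiver take over part of the work? The first question is not a formality. In
the usual $k$-letter extension one may take $U=\hS^k$ to be a codeword of a good
lossy code. Both mutual informations are then at most about $kI(X;\hS)$, and the
exchange between rate and complexity disappears.

We answer these questions in a model that distinguishes a raw signal $Z$, such as
an image, from its label $X=x(Z)$, which is the information about $S$ that the
signal contains. The encoder receives $Z$, so whatever it knows about the map $x$
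must be built into its program. There are then two compression problems. The
table of labels is compressed once, when the encoder is designed, and this costs
$I(X;U)$ per entry. The representations of the arriving signals are compressed
at run time, and this costs $I(U;\hS)$ per signal. One codebook cannot serve both
purposes, because the signals arrive in random order.

Our contributions are the following, where $N$ is the number of raw signals.
\begin{itemize}
\item We prove a separation theorem for every finite source and every encoder
without feedback. At rate $R$ and tolerance $\eps$, an arbitrary decoder with a
fixed finite output alphabet can be replaced by $2^{O((R+1)/\eps)}$ extra bits in
the description of a symbolwise encoder. This number does not depend on $N$ or on
the block length.
\item For randomly labeled tasks, we show that the RDC function is the exact
asymptotic limit. One unit of $I(X;U)$ corresponds to $N$ bits of description
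length and to $N/\log N$ gates, finite-precision operations, or nonzero quantized
network weights.
\item For the same tasks, we find the exact region of encoder and decoder sizes
at rates $r\log N$ without feedback and $r\log\log N$ with feedback. The two
regions coincide. Feedback thus reduces exponentially the uplink rate that is
needed to offload computation.
\item We give closed forms for binary symmetric sources under Hamming distortion,
and we extend the bounded-rate theorem to Gaussian sources.
\end{itemize}

The upper bounds hold for every labeling with given statistics and the lower
bounds for almost every one. They therefore also determine the worst case. A
particular structured task can be much cheaper. We count the cost of inference
and not that of training.

\section{Background and Preliminaries}

\subsection{The RDC Function}

Let $d$ be a distortion measure and $d_p$ a divergence, called the semantic
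distance. The RDC function of \cite{chai} is
\begin{align}
R(\theta_d,\theta_p,\theta_c)={}&\inf I(U;\hS)\label{eq:rdc}\\
\text{s.t. }&\E\, d(S,\hS)\le\theta_d,\quad d_p(p_S,p_{\hS})\le\theta_p,\nonumber\\
&I(X;U)\le\theta_c,\nonumber
\end{align}
where the infimum is over all Markov chains $S\to X\to U\to\hS$ with the given
law $p_{SX}$. It extends the rate-distortion-perception function \cite{blau}. We
use this definition, but none of the closed forms in \cite{chai}.

The same two mutual informations occur in output-constrained coding
\cite{saldi,wagner,xie1}. There they are bounded by the rate and by the sum of
the rate and the common randomness, and computation plays no role. Enttsel and
Corlay \cite{enttsel} argue from experiments that the size of the transmitter's
model largely explains why task-oriented codecs miss their rate-distortion
bounds. Pase et al.\ \cite{pase} study the rate needed to transmit learned models
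themselves. We know of no earlier theorem that identifies \eqref{eq:rdc} with the
performance of encoders of bounded size.

\subsection{Description Length and Circuit Size}

Shannon \cite{shannon} and Lupanov \cite{lupanov} showed that almost every
Boolean table with $N$ entries needs $(1+o(1))N/\log N$ gates. Pippenger
\cite{pippenger} proved that allowing errors multiplies this cost by the binary
rate-distortion function; see also \cite{andreev} for partially specified
functions. Abu-Mostafa \cite{abumostafa} used such functions to model pattern
recognition. Rate-distortion bounds on the number of bits in a model that stores
random facts appear in \cite{guo,wang}. In these results the output of the model
does not have to cross a rate-limited link, and there is no second party that can
compute. Both features are central here.

Our codes combine Lupanov's synthesis, universal hashing \cite{carter},
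successive refinement \cite{rimoldi} and empirical coordination \cite{cuff}. That
several evaluations of a table can cost as little as one is due to Uhlig
\cite{uhlig}; we need only an easy average-case form. Our feedback code uses the
standard protocol for the index problem \cite{miltersen}, and early exit is a
known design \cite{teerapittayanon}. The main new step is the converse. It uses
Maurey's sampling method \cite{pisier} to show that all decoders of a given
encoder produce few essentially different test channels. Covering arguments of
this kind also underlie nonlinear large deviations \cite{chatterjee}.

\subsection{Notation and Standard Facts}

Logarithms are binary and $H_b$ is the binary entropy. Laws and types are
compared in $\ell_1$ distance. For $Z\sim\mu$, arrays $K(y|z)$ are compared in the
norm $\|K\|=\sum_{z,y}\mu(z)|K(y|z)|$. We use four standard facts on finite
alphabets \cite{csiszar,elgamal}.

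\noindent{\bf (F1) Covering.} Given $p_{XUU'}$ and $\delta>0$, there is
$\delta'>0$ with the following property. Let $x^l$ have type within $\delta'$ of
$p_X$. Draw at least $2^{l(I(X;U)+\delta)}$ words i.i.d.\ from $p_U$, and for each
of them draw at least $2^{l(I(X;U'|U)+\delta)}$ satellite words through
$p_{U'|U}$. With probability tending to one as $l\to\infty$, uniformly in $x^l$,
some word and one of its satellites have joint type with $x^l$ within $\delta$ of
$p_{XUU'}$.

\noindent{\bf (F2) Cardinality.} In a chain $X\to U\to\hS$ with ends in $\cX$ and
$\cY$, an arbitrary $U$ can be replaced by one with at most $|\cX||\cY|+1$ values
without changing $p_{X\hS}$, $I(X;U)$ or $I(U;\hS)$.

\noindent{\bf (F3) Types.} An i.i.d.\ sequence in $\cX^N$ has empirical mutual
information at least $t$ with a fixed sequence in $\cU^N$ with probability at
most $(N+1)^{|\cX||\cU|}2^{-Nt}$.

\noindent{\bf (F4) Continuity.} If two kernels from $Z$ to an alphabet $\cY$ are
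within $\eps\le1$, their mutual informations differ by at most
$\kappa(\eps)=\eps\log|\cY|+2H_b(\eps/2)$.

\section{System Model and Problem Formulation}

\subsection{System Model}

Fix a law $p_{SX}$ and a recovery alphabet $\cY$. All alphabets are finite except
in Section~\ref{sec:gauss}. For each $N$, fix an arbitrary set
$\cZ_N\subseteq\{0,1\}^n$ of $N$ raw signals, where
\begin{equation}
\log N\le n=o(N/\log^2N).\label{eq:dim}
\end{equation}
A \emph{task} is a labeling $x:\cZ_N\to\cX$. A sequence of tasks is \emph{typical}
if the type of the labels tends to $p_X$. It is \emph{random} if all labels are
drawn independently from $p_X$. A random sequence is almost surely typical.

The encoder and decoder are designed with full knowledge of the task. At run time
the encoder receives independent uniform signals $Z_1,\dots,Z_k\in\cZ_N$, and the
decoder produces $\hS^k$. The label of $Z_i$ is $X_i=x(Z_i)$, and its meaning
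$S_i$ is drawn from $p_{S|X}(\cdot|X_i)$, independently of everything else.

\noindent{\bf Programs:} For each $N$, fix in advance a set of values containing
$0$ and $1$, and a set $\Omega_N$ of two-argument operations on these values. We
assume that $\Omega_N$ includes all two-input Boolean gates and that
\begin{equation}
\log|\Omega_N|=o(\log N).\label{eq:ops}
\end{equation}
A \emph{program} is a list of nodes. Each node is either an input bit or an
operation applied to two earlier nodes. The \emph{size} is the number of nodes.
This covers Boolean circuits and floating-point arithmetic of fixed precision. It
also covers feedforward networks whose parameters are quantized to $o(\log N)$
bits. Indeed, with operations $(v,v')\mapsto\sigma(c_1v+c_2v'+c_3)$, where $\sigma$
is the activation or the identity, a network needs at most one operation per
nonzero parameter.

\noindent{\bf Encoder:} The encoder is a program whose inputs are the $kn$ signal
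bits, any number of fair random bits and, if feedback is allowed, any number of
feedback bits. Some nodes, including all feedback bits, are \emph{marked}. The
values of the marked nodes form the transcript $W$.

\noindent{\bf Decoder:} The decoder sees the marked nodes as they are evaluated.
It sets each feedback bit, and finally $\hS^k$, by an arbitrary randomized rule
based on what it has seen. It has \emph{size} $s'$ if this rule is carried out by
$s'$ further nodes, interleaved with those of the encoder. These nodes are random
bits or operations on marked nodes and earlier decoder nodes. They supply the
feedback bits and the $\lceil\log|\cY|\rceil$ bits of each $\hS_i$.

\subsection{Problem Formulation}

Let $J$ be an independent uniform index in $\{1,\dots,k\}$ and put
$(Z,X,S,\hS)=(Z_J,X_J,S_J,\hS_J)$. We call $p_{X\hS}$ the \emph{joint law} of the
system. All quantities below are computed for the fixed task.

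\noindent{\bf Rate term:} The rate is $I(Z^k;W)/k$. If the encoder sends $kR$
bits, the rate is at most $R$, whatever the feedback and however many random bits
are shared by marking them. Our converses use this weak notion of rate. Our codes
are deterministic and send a fixed number of bits.

\noindent{\bf Fidelity terms:} The distortion is $\E\,d(S,\hS)$ and the semantic
distance is $d_p(p_S,p_{\hS})$, where $p_S$ is the marginal of the fixed law
$p_{SX}$. Both are determined by the joint law, so we characterize the attainable
joint laws.

\noindent{\bf Complexity term:} The complexity is the size of the encoder for the
whole block. It is not divided by $k$. Each feedback bit adds one to the size and
is otherwise free. We also consider an MDL version. There an encoder is an
arbitrary channel from $Z^k$ to a finite message $W$, without feedback. It is
selected from a list $\cF_N$ that is fixed before the labels are drawn, and its
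\emph{description length} is $\log|\cF_N|$.

\begin{definition}
A tuple $(R,\theta_d,\theta_p,\theta_c)$ of finite nonnegative numbers is
\emph{attainable} for a sequence of tasks if, for every $\eps>0$ and all large
$N$, some system has rate at most $R+\eps$, distortion at most $\theta_d+\eps$,
semantic distance at most $\theta_p+\eps$, and encoder size at most
$(\theta_c+\eps)N/\log N$.
\end{definition}

\section{Coding Theorems for the RDC Tradeoff}

\subsection{Separation of Extraction and Transmission}

The chain in \eqref{eq:rdc} presumes that one representation $U$ is extracted from
each signal and then transmitted. A general encoder could instead mix raw bits of
many signals and leave their interpretation to the decoder. Our first theorem
shows that, at bounded rate, this saves only a bounded description length. It
makes no assumption on the labels.

\begin{theorem}\label{th:sep}
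Fix $\cY$. For $R\ge0$ and $0<\eps\le1$ there are a finite set $\cU$ of laws on
$\cY$ and a number $\nu=2^{O((R+1)/\eps)}$ with the following property. Let $Z^k$ be
i.i.d.\ with any law on any finite set $\cZ$, and fix any channel from $Z^k$ to a
finite message $W$ with rate at most $R$. Then there is a list of at most $2^\nu$
maps $u:\cZ\to\cU$ such that, for every decoder, some map in the list satisfies
\begin{equation}
\|p_{S'|Z}-p_{\hS|Z}\|\le\eps,\qquad I(U;S')\le R+\kappa(\eps).
\end{equation}
Here $U=u(Z)$, and $S'$ is drawn from the law $U$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

For a given source law, the map $u$ is specified by the original encoder and
$\nu$ further bits. Applying it to each signal and compressing the results with a
conventional lossy code reproduces the rate and the joint law approximately.

\subsection{Bounded Rate}

Let $\Gamma(R,\theta_c)$ be the set of laws $p_{X\hS}$ that admit a chain
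$X\to U\to\hS$ with
\begin{equation}
I(X;U)\le\theta_c,\qquad I(U;\hS)\le R.
\end{equation}
By (F2) and compactness, the set of triples $(p,R,\theta_c)$ with
$p\in\Gamma(R,\theta_c)$ is closed.

\begin{theorem}\label{th:main}
Assume \eqref{eq:dim} and \eqref{eq:ops}.

(a) Let $p\in\Gamma(R,\theta_c)$ have first marginal $p_X$, and let $\eps>0$. For
every typical sequence of tasks and all large $N$, there is a deterministic system
without feedback whose joint law is within $\eps$ of $p$. Its block length $k$ and
its decoder size are bounded in $N$, and it sends at most $k(R+\eps)$ bits. Its
encoder has description length at most $(\theta_c+\eps)N$ and is a Boolean circuit
of size at most
\begin{equation}
(\theta_c+\eps)\frac{N}{\log N}.\label{eq:size}
\end{equation}
The encoder can also be realized by a ReLU network with skip connections whose
nonzero parameters are bounded integers and number at most \eqref{eq:size}.

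(b) For random tasks the following holds almost surely, for all finite $R$ and
$\theta_c$. If a sequence of systems has rate at most $R+o(1)$ and encoder size at
most $(\theta_c+o(1))N/\log N$, then every limit point of its joint laws lies in
$\Gamma(R,\theta_c)$. The block lengths, the feedback and the decoders are
arbitrary.

(c) Given lists with $\log|\cF_N|\le(\theta_c+o(1))N$, the conclusion of (b) holds
almost surely for encoders of rate at most $R+o(1)$ selected from these lists.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:rdc}
Let $d_p(p_S,\cdot)$ be continuous. For random tasks, almost surely,
$(R,\theta_d,\theta_p,\theta_c)$ is attainable if and only if
\begin{equation}
R\ge R(\theta_d,\theta_p,\theta_c).
\end{equation}
This condition is sufficient for every typical sequence of tasks.
\end{corollary}
\begin{IEEEproof}
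A feasible problem \eqref{eq:rdc} has a minimizer by (F2), and part (a) applies to
it. Conversely, let $\eps\to0$ slowly in the definition of attainability and apply
part (b) to a limit point of the joint laws.
\end{IEEEproof}

For these tasks, then, the three measures compared in \cite{chai} agree to first
order: the least operation count times $\log N$, the least description length, and
$N$ times the least value of $I(X;U)$.

The same constant governs a single forward pass. The encoder in (a) evaluates one
feature map on each signal, and one evaluation costs at most \eqref{eq:size}.
Conversely, suppose that an encoder applies a program with $s=O(N/\log N)$ nodes
and $o(N/\log N)$ outputs to each signal, and then a fixed block code that does not
depend on the labels. By the count in Lemma~\ref{lem:count}, with $o(N)$ more bits
to list the outputs, its description length is at most $s\log N+o(N)$. Part (c)
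therefore applies.

\subsection{Growing Rate and Offloading}

At bounded rate, decoder computation is of no use to first order. We now find the
rate at which it becomes useful. Put
\begin{equation}
\Lambda_N=\begin{cases}\log N&\text{without feedback},\\
\log\log N&\text{with feedback}.\end{cases}
\end{equation}
For a binary variable $T$, define the \emph{local answer}
\begin{equation}
A=\begin{cases}\hS&\text{if }T=0,\\ \perp&\text{if }T=1,\end{cases}\label{eq:A}
\end{equation}
where $\perp\notin\cY$ means that the signal is referred to the receiver. Let
$\Delta(r,\theta_c,\theta_c')$ be the set of laws $p_{X\hS}$ that extend to a law
of $(X,T,\hS)$ with
\begin{subequations}\label{eq:off}
\begin{align}
\Pr(T=1)&\le r&&\text{(Rate)}\label{eq:off1}\\
I(X;A)&\le\theta_c&&\text{(Encoder)}\label{eq:off2}\\
I(X;T,\hS)&\le\theta_c+\theta_c'&&\text{(Total).}\label{eq:off3}
\end{align}
\end{subequations}
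The value $\theta_c'=\infty$ stands for an unrestricted decoder.

\begin{theorem}\label{th:off}
Assume \eqref{eq:dim} and \eqref{eq:ops}. Both statements below hold with and
without feedback, for the corresponding $\Lambda_N$.

(a) Let $p\in\Delta(r,\theta_c,\theta_c')$ have first marginal $p_X$, and let
$\eps>0$. For every typical sequence of tasks and all large $N$, there is a
deterministic system of Boolean circuits whose joint law is within $\eps$ of $p$.
Its block length $k$ is bounded, and its encoder sends at most
$k(r+\eps)\Lambda_N$ bits. The encoder and decoder have sizes at most
$(\theta_c+\eps)N/\log N$ and $(\theta_c'+\eps)N/\log N$.

(b) For random tasks the following holds almost surely, for all finite
$r,\theta_c$ and all $\theta_c'\le\infty$. If a sequence of systems has rate at
most $(r+o(1))\Lambda_N$, encoder size at most $(\theta_c+o(1))N/\log N$ and
decoder size at most $(\theta_c'+o(1))N/\log N$, then every limit point of its
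joint laws lies in $\Delta(r,\theta_c,\theta_c')$. The block lengths are arbitrary.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:off}.
\end{IEEEproof}

The optimal system is an early-exit system. A small model on the device either
answers or refers the signal to the receiver, and the receiver stores a refinement
of that model. By part (b), no other way of splitting a program between the two
ends does better to first order.

At $r=0$, conditions \eqref{eq:off} reduce to $I(X;\hS)\le\theta_c$, which also
describes $\Gamma(\log|\cY|,\theta_c)$. The tradeoff therefore has a plateau.
Raising the rate from $\log|\cY|$ to any value $o(\Lambda_N)$ saves no positive
fraction of the encoder.

The two scales have a simple explanation. A rate $R$ lets the decoder shrink the
set of candidate signals by a factor of about $2^R$. Without feedback it must
nearly identify the signal before its own table helps, so $2^R$ must be about $N$.
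With feedback it can return its table for all remaining candidates. The encoder
can afford to read these $O(N2^{-R})$ bits once $2^R$ is much larger than $\log N$.
The feedback in our code is accordingly long, although it is $o(N/\log N)$ bits per
block.

\section{Gaussian and Binary Semantic Sources}

\subsection{Gaussian Semantic Source}\label{sec:gauss}

Let $S$ and $X$ be jointly Gaussian with zero means, unit variances and correlation
$\gamma\in(0,1]$. The recovery is real, $d$ is the squared error, and $d_p=W_2^2$ is
the squared Wasserstein distance. Let $D(R,\theta_p,\theta_c)$ be the distortion
form of \eqref{eq:rdc}. That is, it is the infimum of $\E(S-\hS)^2$ over all chains
with $I(U;\hS)\le R$, $I(X;U)\le\theta_c$ and $W_2^2(p_S,p_{\hS})\le\theta_p$.

\begin{theorem}\label{th:gauss}
Assume \eqref{eq:dim} and \eqref{eq:ops}. For random tasks with Gaussian labels,
almost surely, $(R,\theta_d,\theta_p,\theta_c)$ is attainable if and only if
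$\theta_d\ge D(R,\theta_p,\theta_c)$. For $\theta_p=0$ this condition is
\begin{equation}
\theta_d\ge2-2\gamma\sqrt{(1-2^{-2\theta_c})(1-2^{-2R})}.\label{eq:gauss}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The single-letter evaluation at $\theta_p=0$ is known \cite{wagner,xie1} and agrees
with \cite{chai}. What is new is its meaning as a count of operations. We do not
evaluate $D$ for $\theta_p>0$, where Gaussian test channels can be suboptimal
\cite{xie2}.

\subsection{Binary Semantic Source}

Let $S$ and $X$ be uniform bits that differ with probability $q\le\frac12$, and let
$d$ be the Hamming distortion. Put $\psi(c)=1-2H_b^{-1}(1-c)$ for $0\le c\le1$,
where $H_b^{-1}$ takes values in $[0,\frac12]$, and put $\psi(c)=1$ for $c\ge1$.

\begin{theorem}\label{th:bin}
The least distortion over $\Gamma(R,\theta_c)$ is
\begin{equation}
\tfrac12-\tfrac12(1-2q)\,\psi(\theta_c)\,\psi(R).\label{eq:bin1}
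\end{equation}
For $0<r<1$, the least distortion over $\Delta(r,\theta_c,\theta_c')$ is
\begin{equation}
\tfrac12-\tfrac12(1-2q)\big[(1-r)\psi(c_0)+r\psi(c_1)\big],\label{eq:bin2}
\end{equation}
where
\begin{equation*}
c_0=\min\Big\{\frac{\theta_c}{1-r},\theta_c+\theta_c'\Big\},\quad
c_1=\max\Big\{\frac{\theta_c'}{r},\theta_c+\theta_c'\Big\}.
\end{equation*}
Both minima are attained with $p_{\hS}=p_S$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bin}.
\end{IEEEproof}

Rate and complexity enter \eqref{eq:bin1} symmetrically. For example, take $q=0$ and
distortion $0.11$. The Shannon rate is about $0.5$, and an encoder that attains it
needs $\theta_c=1$, as much as one that computes every label exactly. At rate $1$ it
needs $\theta_c\approx0.5$, which is Pippenger's value \cite{pippenger}. The
balanced point is $R=\theta_c\approx0.68$. Beyond the plateau, \eqref{eq:bin2} shows
that for $q=0$ vanishing distortion is possible exactly when $\theta_c\ge1-r$ and
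$\theta_c+\theta_c'\ge1$.

\section{Conclusion}

For randomly labeled tasks, the RDC function is the exact first-order limit of
semantic communication with an encoder of bounded size, and $I(X;U)$ counts
operations in units of $N/\log N$. A receiver can take over part of this work only
at rates of order $\log N$, or of order $\log\log N$ with feedback, and early exit
is then optimal. The separation theorem holds for all tasks. Exact operation counts
for structured tasks, the amortized cost per signal in long blocks, and the cost of
training are not determined here.

\appendices

\section{Proof of Theorem \ref{th:sep}}\label{app:sep}

The following lemma is also the basis of all our converses. Let the signals have
law $\mu$, which we may assume has full support. Put $V=(J,W)$ and
\begin{equation}
\rho_v(z)=\frac{\Pr(Z=z\mid V=v)}{\mu(z)}.
\end{equation}
Fix $L>1$, set $T=\one\{\rho_V(Z)>L\}$, and define $A$ by \eqref{eq:A}. Thus $T=1$
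when the transcript raises the probability of the true signal by a factor greater
than $L$.

\begin{lemma}\label{lem:key}
Let $m\ge1$ be an integer and $\eta=\sqrt{|\cY|L/m}$.

(i) A system of rate at most $R$ satisfies $I(Z;\hS)\le R$ and
$\Pr(T=1)\le(R+1)/\log L$.

(ii) For each encoder without feedback, there is a set of at most $2|\cY|^m$ kernels
such that, for every decoder, $p_{A|Z}$ is within $8\eta$ of one of them.

(iii) For each encoder of size $s$ with feedback, the same holds with at most
$(4^s|\cY|)^m$ kernels.
\end{lemma}

\begin{IEEEproof}
Write a transcript as $w=(w_\uparrow,w_\downarrow)$, where $w_\downarrow$ is the
feedback. It occurs exactly when two conditions hold. First, the encoder program,
run on the signals, its random bits and $w_\downarrow$, yields $w_\uparrow$. Second,
the decoder, run on its own randomness and $w_\uparrow$, yields $w_\downarrow$. These
conditions involve independent variables. Hence $Z\to V\to\hS$ is a Markov chain.
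Moreover, $\rho_v$ is determined by $v$ and by the functions that the marked nodes
compute. It does not depend on the decoder.

(i) Since the signals are independent,
\begin{equation*}
I(Z;\hS)\le I(Z;V)=\frac1k\sum_iI(Z_i;W)\le\frac1kI(Z^k;W).
\end{equation*}
The variable $\log\rho_V(Z)$ has mean $I(Z;V)$. Its negative part has mean
\begin{equation*}
\sum_{v,z}p_V(v)\mu(z)\,\rho_v(z)\log^+\frac1{\rho_v(z)}\le\frac{\log e}{e}<1.
\end{equation*}
Its positive part therefore has mean at most $R+1$, and Markov's inequality gives
the claim.

For (ii) and (iii), let $K(y|z)=p_{A|Z}(y|z)$ for $y\in\cY$. The Markov chain gives
$p_{V\hS|Z}(v,y|z)=p_{V\hS}(v,y)\rho_v(z)$. Therefore
\begin{equation}
K(y|z)=\E\big[\rho_V(z)\one\{\rho_V(z)\le L\}\one\{\hS=y\}\big].
\end{equation}
Draw $m$ independent copies $(V_j,Y_j)$ of $(V,\hS)$ and set
\begin{equation}
\hat K(y|z)=\frac1m\sum_{j=1}^m\rho_{V_j}(z)
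\one\{\rho_{V_j}(z)\le L\}\one\{Y_j=y\}.\label{eq:Khat}
\end{equation}
Since $\E\rho_V(z)=1$, for every $z$ we have
\begin{equation*}
\sum_y\operatorname{Var}\hat K(y|z)
\le\frac1m\E\big[\rho_V(z)^2\one\{\rho_V(z)\le L\}\big]\le\frac Lm.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation}
\E\|\hat K-K\|\le\eta.\label{eq:maurey}
\end{equation}
Restoring the entry for $\perp$ at most doubles the distance between substochastic
arrays. It thus suffices to cover the arrays $K$ by substochastic arrays with
radius $4\eta$.

(ii) Without feedback the law of $V$ does not depend on the decoder. Suppose that
$P$ decoders give arrays at pairwise distance greater than $4\eta$. By
\eqref{eq:maurey}, for each of them, with probability at least $\frac12$ over
$V_1,\dots,V_m$, some string in $\cY^m$ puts \eqref{eq:Khat} within $2\eta$ of its
array. One realization of $V_1,\dots,V_m$ therefore works for at least $P/2$
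decoders. No two of them can use the same string, so $P\le2|\cY|^m$. A maximal
family of this kind is the required cover.

(iii) The law of $V$ now depends on the decoder. However, $W$ is a function of at
most $s$ input bits. Over all decoders, there are thus at most $k2^s\le4^s$ possible
functions $\rho_v$, and at most $(4^s|\cY|)^m$ possible arrays \eqref{eq:Khat}. By
\eqref{eq:maurey}, every $K$ is within $\eta$ of one of them. For each such array,
choose a substochastic array within $\eta$ of it, if there is one. These choices
form a cover of radius $2\eta$.
\end{IEEEproof}

To prove Theorem~\ref{th:sep}, take $L=2^{4(R+1)/\eps}$ and
$m=\lceil|\cY|L(32/\eps)^2\rceil$. Then $\Pr(T=1)\le\eps/4$ and $8\eta\le\eps/4$. In
the kernels of Lemma~\ref{lem:key}(ii), replace the output $\perp$ by a fixed letter
of $\cY$. For every decoder, $p_{\hS|Z}$ is within $2\Pr(T=1)+8\eta\le3\eps/4$ of one
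of the resulting kernels. Let $\cU$ be a finite $\eps/4$-net of the laws on $\cY$,
and round each row of each kernel to $\cU$. This gives at most $2^\nu$ maps, with
$\nu=1+m\log|\cY|=2^{O((R+1)/\eps)}$, and the first inequality of the theorem holds.
The second follows from $I(U;S')=I(Z;S')$, (F4) and Lemma~\ref{lem:key}(i).
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Converse}

Consider programs whose inputs are $kn$ signal bits for some $k\ge1$, random bits
and feedback bits. Each has a set of marked nodes and a list of at most
$k\lceil\log|\cY|\rceil$ output nodes. Call two programs \emph{equivalent} if they
have the same inputs, their marked nodes compute the same set of functions, and
their output nodes compute the same list of functions. The proof of
Lemma~\ref{lem:key} shows that equivalent encoders can be given the same cover.

\begin{lemma}\label{lem:count}
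For fixed $\theta>0$, the programs of size at most $\theta N/\log N$ form at most
$2^{(\theta+o(1))N}$ equivalence classes.
\end{lemma}

\begin{IEEEproof}
This is the classical counting argument. Let $s=\lfloor\theta N/\log N\rfloor$. Merge
nodes that apply the same operation to the same ordered arguments, until no such
pair remains. There are at most $(s+1)^4$ choices for the numbers of inputs of the
three kinds and the number $g$ of operation nodes.

After numbering the operation nodes in any order, we can describe their operations
and arguments in at most $(|\Omega_N|s^2)^g$ ways. The $g!$ numberings give distinct
descriptions. Indeed, a renumbering that preserves the description fixes the inputs,
and then fixes every node by induction along the order of evaluation.

The marks can be chosen in at most $2^s$ ways. Since $k\le s/n\le s/\log N$, the
outputs can be chosen in $2^{O(s)}$ ways. Using $s^g/g!\le e^s$, the number of classes
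is at most $(|\Omega_N|s)^s2^{O(s)}$. Now apply \eqref{eq:ops}.
\end{IEEEproof}

\begin{lemma}\label{lem:types}
Let $\cK_N$ be sets of kernels from $\cZ_N$ to a fixed finite alphabet $\cA$. Suppose
that they do not depend on the labels and that $\log|\cK_N|\le(\theta+o(1))N$. For
random tasks the following holds almost surely, for all $R$. If, along a subsequence,
$p_{Y|Z}$ is within $o(1)$ of $\cK_N$, $I(Z;Y)\le R+o(1)$, and the law of $(x(Z),Y)$
tends to $p$, then $p\in\Gamma(R,\theta)$. In particular, taking $R=\log|\cA|$, every
such limit satisfies $I(X;Y)\le\theta$.
\end{lemma}

\begin{IEEEproof}
Fix a rational $\eps\in(0,\frac12)$ and a finite $\eps$-net $\cU$ of the laws on
$\cA$. Rounding rows turns each member of $\cK_N$ into a map $u:\cZ_N\to\cU$. By
(F3), a union bound and the Borel--Cantelli lemma, almost surely all these maps
satisfy $I(x(Z);u(Z))\le\theta+\eps$ for all large $N$. We work on the intersection of
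these events over $\eps$.

For large $N$ in the subsequence, one of the maps is within $2\eps$ of $p_{Y|Z}$. Put
$U=u(Z)$ and draw $Y'$ from the law $U$. Then $X\to U\to Y'$ is a Markov chain with
$I(X;U)\le\theta+\eps$. By (F4),
\begin{equation*}
I(U;Y')=I(Z;Y')\le R+o(1)+\kappa(2\eps).
\end{equation*}
The law of $(X,Y')$ is within $2\eps+o(1)$ of $p$. Let $N\to\infty$ and then
$\eps\to0$, and use the closedness of $\Gamma$. The last assertion follows by data
processing.
\end{IEEEproof}

To prove (b), fix a rational $\theta>0$ and set
\begin{equation}
L=\frac{\log N}{(\log\log N)^2},\qquad
m=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil.\label{eq:Lm}
\end{equation}
Then $L\to\infty$ and $\eta\to0$. Also $sm=o(N)$ for $s\le\theta N/\log N$. Take the
union of the covers in Lemma~\ref{lem:key}(iii) over all classes of encoders of size
at most $\theta N/\log N$. By Lemma~\ref{lem:count}, this union has at most
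$2^{(\theta+o(1))N}$ members, and it does not depend on the labels. Replace $\perp$ by
a fixed letter of $\cY$ to obtain $\cK_N$. Almost surely, the conclusion of
Lemma~\ref{lem:types} holds for these sets for every rational $\theta$.

Now consider a sequence of systems as in (b) and a rational $\theta>\theta_c$.
Lemma~\ref{lem:key}(i) gives $\Pr(T=1)\to0$ and $I(Z;\hS)\le R+o(1)$. Hence
$p_{\hS|Z}$ is within $o(1)$ of $\cK_N$, and every limit point lies in
$\Gamma(R,\theta)$. Letting $\theta\downarrow\theta_c$ proves (b). Part (c) follows in
the same way from the union of the covers in Lemma~\ref{lem:key}(ii) over $\cF_N$.

\subsection{Achievability}

We first compress the labels into a table, one word of which determines the
representation of a signal. The second layer $U'$ is needed only for
Theorem~\ref{th:off}.

\begin{lemma}\label{lem:table}
Fix a finite law $p_{XUU'}$ with first marginal $p_X$, a number $\eps\in(0,1)$ and an
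integer $Q$. There are integers $\lambda\ge1/\eps$, $\ell_1$, $\ell_2$ and a prime $B$,
with
\begin{equation*}
\ell_1\le\lambda(I(X;U)+\eps),\qquad\ell_2\le\lambda(I(X;U'|U)+\eps),
\end{equation*}
such that the following holds. Let $M$ be the least prime that is at least
$N/\lambda$, so that $M=(1+o(1))N/\lambda$. For every typical sequence of tasks and all
large $N$, there are affine maps $a:\{0,1\}^n\to\mathbb F_M$ and
$b:\{0,1\}^n\to\mathbb F_B$, a table of words
$j(\alpha)=(j_1(\alpha),j_2(\alpha))\in\{0,1\}^{\ell_1}\times\{0,1\}^{\ell_2}$ indexed
by $\alpha\in\mathbb F_M$, and maps $c,c'$, with these properties.

(i) For $u(z)=c(j_1(a(z)),b(z))$ and $u'(z)=c'(j(a(z)),b(z))$, the law of
$(x(Z),u(Z),u'(Z))$ is within $\eps$ of $p_{XUU'}$.

(ii) Viewed as an integer in $\{0,\dots,M-1\}$, $a(Z)$ lies in each residue class
modulo $Q$ with probability at most $2/Q$.
\end{lemma}

\begin{IEEEproof}
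Take $\lambda$ large, let $\ell_1,\ell_2$ be the integer parts of their upper bounds,
and let $B\ge\lambda^3$. Choose $a$ and $b$ independently and uniformly among affine
maps. Each takes uniform, pairwise independent values on $\cZ_N$.

Row $\alpha$ is the set of signals with $a(z)=\alpha$. The number of its members with
label $\xi$ has mean $\lambda p_X(\xi)+o(1)$ and variance at most $\lambda+o(1)$. The
expected number of pairs in the row with equal values of $b$ is at most
$N^2/(2M^2B)\le1/\lambda$. Call the row \emph{good} if $b$ is injective on it and each
label count is within $\lambda^{2/3}$ of $\lambda p_X(\xi)$. By Chebyshev's inequality,
for large $N$ a row is good with probability $1-O(\lambda^{-1/3})$.

Independently of $a$ and $b$, draw the symbols $c(j_1,\beta)$ i.i.d.\ from $p_U$. Draw
each $c'((j_1,j_2),\beta)$ from $p_{U'|U}(\cdot|c(j_1,\beta))$. On the positions
$\beta=b(z)$ of a good row, these symbols form a codebook as in (F1), of length
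$\lambda+O(\lambda^{2/3})$. Call a good row \emph{served} if some $(j_1,j_2)$ gives a
joint type with its labels within $\eps/2$ of $p_{XUU'}$, and let $j(\alpha)$ be such a
word. The other words are arbitrary.

By (F1) with $\delta=\eps/2$, the probability that a row is served is as close to one
as we wish if $\lambda$, and then $N$, is large. A served row has at least
$\lambda-|\cX|\lambda^{2/3}$ members. We can therefore fix $\lambda$ so that the
expected fraction of signals outside served rows is at most $\eps/8$. With probability
at least $\frac12$ this fraction is at most $\eps/4$, which implies (i). By pairwise
independence, the fraction of signals in each residue class tends to $1/Q$ in
probability. Hence some realization satisfies both (i) and (ii).
\end{IEEEproof}

Next we implement the table by Lupanov's method, arranged in two stages. Set
\begin{equation}
t=\lceil\log(\log N\cdot\log\log N)\rceil=(1+o(1))\log\log N.\label{eq:t}
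\end{equation}
The \emph{page number} of an address $\alpha$ is $\alpha\bmod2^t$. A \emph{page} is the
list of all words with a given page number, padded to $\lceil M/2^t\rceil$ words.

\begin{lemma}\label{lem:rom}
Fix $k$, $\ell$ and a power of two $Q$. Consider any table of $M=\Theta(N)$ words of
$\ell$ bits.

(i) There is a circuit of size $(\ell M+o(N))/\log N$ that takes $k$ page numbers and
outputs $k$ pages. Its $i$th output is correct whenever the $i$th page number differs
modulo $Q$ from all earlier ones.

(ii) A page has $o(N/\log N)$ bits. A circuit of size $o(N/\log N)$, independent of the
table, extracts a word from its page when given its address.
\end{lemma}

\begin{IEEEproof}
A page has $P=\ell\lceil M/2^t\rceil=o(N/\log N)$ bits. A multiplexer tree with
$O(P+\log N)$ nodes proves (ii).

For (i), divide the pages into $Q$ banks by their numbers modulo $Q$. Each bank serves
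the first request addressed to it. Routing the requests to the banks and the pages
back takes $O(t+P)$ gates, since $k$ and $Q$ are fixed.

Within a bank, compute the indicator of each of its $2^t/Q$ page numbers, using
$O(t2^t)$ gates. Let $g=\lfloor\log N-2\log\log N\rfloor$. Split the indicators into
$G=\lceil2^t/(Qg)\rceil$ groups of at most $g$ each, and note that
$G=\Theta(\log\log N)$. Compute the OR of every subset of every group, at one gate per
subset. Over all banks this takes at most $QG2^g=o(N/\log N)$ gates.

Each output bit of the bank is the OR of the indicators of the pages in which that bit
is one. It is therefore an OR of $G$ values that have already been computed. There are
$QP=o(N/\log N)$ such ORs. Since $G\to\infty$, their total fan-in is
\begin{equation*}
QPG=(1+o(1))\frac{\ell M}{g}=(1+o(1))\frac{\ell M}{\log N}.
\end{equation*}
An OR of fan-in $G$ takes $G-1$ gates, which proves (i).
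\end{IEEEproof}

We now prove (a), with $\eps<1$. Let $X\to U\to\hS$ be a finite chain that witnesses
$p\in\Gamma(R,\theta_c)$. By (F1), there are $k$ and a map $\varphi:\cU^k\to\cY^k$ with
at most $2^{\lfloor k(R+\eps)\rfloor}$ values such that, for $U^k$ i.i.d.\ from $p_U$,
the law of $(U_J,\varphi_J(U^k))$ is within $\eps/4$ of $p_{U\hS}$.

If the pairs $(X_i,U_i)$ are i.i.d.\ from $p_{XU}$, then
$X_J\to U_J\to\varphi_J(U^k)$ is a Markov chain. The law of $(X_J,\varphi_J(U^k))$ is
then within $\eps/4$ of $p$. This law depends continuously on the law of the pairs.
Choose $\eps'\le\eps/2$ so that it stays within $\eps/2$ of $p$ whenever the pairs are
i.i.d.\ with a law within $\eps'$ of $p_{XU}$. Let $Q\ge4k^2/\eps$ be a power of two,
and apply Lemma~\ref{lem:table} with $\eps'$, $Q$ and a constant $U'$.

The encoder computes $a(Z_i)$ and $b(Z_i)$ for each $i$. These are $O(n)$ modular
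additions, which take $O(n\log N)=o(N/\log N)$ gates by \eqref{eq:dim}. It reads the
words $j_1(a(Z_i))$ by Lemma~\ref{lem:rom}. It then evaluates $c$ and sends the index
of $\varphi(u(Z_1),\dots,u(Z_k))$. This last step and the decoder have bounded size.

By Lemma~\ref{lem:table}(ii), two requests fall in the same bank with probability at
most $k^2/Q\le\eps/4$. This event changes the joint law by at most $\eps/2$, so the
joint law is within $\eps$ of $p$. The encoder has size
\begin{equation*}
\frac{\ell_1M+o(N)}{\log N}\le(\theta_c+\eps'+o(1))\frac N{\log N}.
\end{equation*}
It is specified by $j_1$, $a$, $b$ and $c$, which take
$\ell_1M+o(N)\le(\theta_c+\eps)N$ bits.

Finally, a two-input Boolean gate is a ReLU network with a bounded number of bounded
integer parameters. An OR of $G$ bits equals
$\mathrm{ReLU}(1-\mathrm{ReLU}(1-\sum_iv_i))$, which has $G+3$ nonzero parameters.
Apart from the $QP$ wide ORs, the encoder has only $o(N/\log N)$ gates. The network
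therefore obeys the same bound.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:off}}\label{app:off}

\subsection{Converse}

With feedback, define $L$ and $m$ by \eqref{eq:Lm} and use Lemma~\ref{lem:key}(iii).
Without feedback, use Lemma~\ref{lem:key}(ii) with
\begin{equation*}
L=N/\log^2N,\qquad m=\lceil N/\log N\rceil.
\end{equation*}
In both cases $\log L=(1+o(1))\Lambda_N$ and $\eta\to0$, and the cover of an encoder of
size $O(N/\log N)$ has $2^{o(N)}$ members.

For each rational $\theta>0$ we form two sets of kernels. The first is the union of
the covers of all classes of encoders of size at most $\theta N/\log N$. The second
consists of the kernels $p_{T\hS|Z}$ of all systems whose encoder and decoder together
have size at most $\theta N/\log N$. Such a system is a single program whose inputs are
signal bits and random bits, with the transcript marked and with $\hS^k$ as its list of
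outputs. Its equivalence class determines the law of $(Z^k,W,\hS^k)$ up to a
relabeling of $W$, and hence determines $p_{T\hS|Z}$. By Lemma~\ref{lem:count}, both
sets have at most $2^{(\theta+o(1))N}$ members. Neither depends on the labels. Almost
surely, the conclusion of Lemma~\ref{lem:types} holds for both sets and every rational
$\theta$.

Given a limit point of the joint laws, pass to a further subsequence on which the law
of $(X,T,\hS)$ converges. Lemma~\ref{lem:key}(i) gives \eqref{eq:off1} in the limit.
Lemma~\ref{lem:types} for the first set, with $Y=A$ and $\theta\downarrow\theta_c$,
gives \eqref{eq:off2}. If $\theta_c'$ is finite, the same lemma for the second set,
with $Y=(T,\hS)$ and $\theta\downarrow\theta_c+\theta_c'$, gives \eqref{eq:off3}.

\subsection{Achievability}

We may assume $\theta_c'\le\log|\cX|$ and $\eps<1$. Let $(X,T,\hS)$ satisfy
\eqref{eq:off}. Put $\delta=\eps/5$, and choose $k\ge\delta^{-3}$ and a power of two
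$Q\ge k^2/\delta$. Apply Lemma~\ref{lem:table} with $\delta$, $Q$, $U=A$ and $U'=\hS$.
The pairs $(A,\hS)$ and $(T,\hS)$ determine each other, so
\begin{equation*}
\ell_1\le\lambda(\theta_c+\delta),\qquad
\ell_1+\ell_2\le\lambda(\theta_c+\theta_c'+2\delta).
\end{equation*}
The encoder stores the first
$\min\{\ell_1+\ell_2,\lfloor\lambda(\theta_c+\delta)\rfloor\}$ bits of each word. These
include $j_1$. The decoder stores the remaining bits, of which there are at most
$\lambda(\theta_c'+\delta)+1\le\lambda(\theta_c'+2\delta)$ per word.

The encoder hashes the $k$ signals, reads its part of their words, and computes
$u(Z_i)$. It places the indices with $u(Z_i)={\perp}$, in order, into
$k'=\lceil k(r+2\delta)\rceil$ slots. Unused slots come last and carry the address
zero.

\emph{Without feedback,} the encoder sends $b(Z_i)$ and its part of the word for every
$i$. For each slot it also sends the address $a(Z_i)$. The decoder reads its own part
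of these words by Lemma~\ref{lem:rom}. It outputs $u(Z_i)$ if this is not $\perp$, and
$u'(Z_i)$ otherwise. The message has at most $k'\log N+O(1)$ bits.

\emph{With feedback,} the encoder sends only the page number for each slot. The
decoder returns the corresponding pages of its table, using Lemma~\ref{lem:rom}(i). The
encoder reads them and extracts the missing bits with $o(N/\log N)$ nodes, using
Lemma~\ref{lem:rom}(ii). It computes the same $k$ output letters as above and sends
them. In total it sends $k't+O(1)$ bits.

In both cases, by \eqref{eq:t} and $k'\le k(r+3\delta)$, at most
$k(r+3\delta+o(1))\Lambda_N$ bits are sent. The sizes are at most
$(\theta_c+\delta+o(1))N/\log N$ and $(\theta_c'+2\delta+o(1))N/\log N$.

The output differs from the intended one only if the slots overflow or two signals
fall in the same bank. Since $\Pr(u(Z)={\perp})\le r+\delta$, Chebyshev's inequality
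bounds the first probability by $1/(4k\delta^2)\le\delta$. The second is at most
$k^2/Q\le\delta$. The intended output is the same function of $(u(Z),u'(Z))$ as $\hS$
is of $(A,\hS)$. The joint law is therefore within $\delta+4\delta=\eps$ of $p$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

The distortion equals $1-\gamma^2+\E(\gamma X-\hS)^2$. Let $[X]_j$ be the cell of $X$ in
the partition with thresholds $i2^{-j}$, $|i|\le j2^j$, and put $g_j(X)=\E[X\mid[X]_j]$.
Almost surely, three statements hold for every $j$. The quantized tasks $[x(\cdot)]_j$
are typical. Theorem~\ref{th:main}(b) holds for them, for recovery alphabets of every
finite size. And the empirical mean of $(x(z)-g_j(x(z)))^2$ tends to $\E(X-g_j(X))^2$,
by a fourth-moment bound and the Borel--Cantelli lemma. We work on this event.

\emph{Achievability.} Take a feasible chain whose distortion is close to
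$D(R,\theta_p,\theta_c)$. Replace $X$ by $g_j(X)$ and $\hS$ by a finite-valued function
of $\hS$, both close to the originals in $L^2$. By data processing and (F2), the law of
the new pair lies in $\Gamma(R,\theta_c)$. Apply Theorem~\ref{th:main}(a) to the
quantized tasks. On fixed finite subsets of the line, second moments and $W_2$ are
continuous functions of the law. The triangle inequalities in $L^2$ and for $W_2$ now
show that the distortion and the semantic distance exceed those of the chain by
arbitrarily little.

\emph{Converse.} Suppose that the tuple is attainable, and let $\eps\to0$ slowly to get
a sequence of systems. Their joint laws are tight. Let $p$ be a weak limit point. Its
first marginal is standard Gaussian. By lower semicontinuity, its distortion is at most
$\theta_d$ and its semantic distance is at most $\theta_p$.

Define $[\hS]_j$ by translating all thresholds by one number, chosen so that no threshold
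is an atom of $\hS$ under $p$. Quantize the output of each decoder in this way.
Theorem~\ref{th:main}(b) covers all systems, including those designed from the
unquantized labels. Hence the law of $([X]_j,[\hS]_j)$ under $p$ lies in
$\Gamma(R,\theta_c)$.

Take a chain that witnesses this. Extend it at each end by drawing a point from the
corresponding marginal of $p$, conditioned on the cell. The extended chain has the same
two mutual informations and has the marginals of $p$, so it is feasible. The mean of the
product of its ends is
\begin{equation*}
\E_p\big[\E_p[X\mid[X]_j]\;\E_p[\hS\mid[\hS]_j]\big].
\end{equation*}
By martingale convergence in $L^2$, this tends to $\E_p[X\hS]$. Thus
$D(R,\theta_p,\theta_c)\le\theta_d$.

\emph{The case $\theta_p=0$.} We recall the argument of \cite{wagner,xie1}. Here $\hS$ is
standard Gaussian. The Gaussian rate-distortion bound gives
$\E(\E[X|U])^2\le1-2^{-2\theta_c}$ and $\E(\E[\hS|U])^2\le1-2^{-2R}$. Since
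$\E[S\hS]=\gamma\,\E\big[\E[X|U]\,\E[\hS|U]\big]$, the Cauchy--Schwarz inequality gives
\eqref{eq:gauss}. A jointly Gaussian chain attains equality.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:bin}}\label{app:bin}

Use the alphabet $\{-1,1\}$. The distortion is $\frac12-\frac12(1-2q)\E[X\hS]$. For
$v\in[0,1]$ let
\begin{equation*}
F(v)=1-H_b\Big(\frac{1-\sqrt v}2\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{v^i}{2i(2i-1)}.
\end{equation*}
This function is increasing and convex with $F(0)=0$, and is therefore superadditive. On
$[0,1]$, $\psi$ is the inverse of the convex increasing function $y\mapsto F(y^2)$.
Hence $\psi$ is concave and nondecreasing on $[0,\infty)$.

For \eqref{eq:bin1}, put $\alpha=\E[X|U]$ and $\beta=\E[\hS|U]$. Jensen's inequality and
superadditivity give
\begin{align*}
\theta_c&\ge I(X;U)=\E F(\alpha^2)\ge F(\E\alpha^2),\\
R&\ge I(U;\hS)=\E F(\beta^2)-F((\E\beta)^2)\ge F(\operatorname{Var}\beta).
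\end{align*}
Since $\E\alpha=0$, we obtain
\begin{equation*}
\E[X\hS]=\E[\alpha(\beta-\E\beta)]\le\psi(\theta_c)\psi(R).
\end{equation*}
A cascade of two binary symmetric channels attains equality.

For \eqref{eq:bin2}, average the channel $X\mapsto(T,\hS)$ with the channel obtained by
changing the signs of both $X$ and $\hS$. This preserves $\E[X\hS]$ and
$\tau=\Pr(T=1)$. It does not increase either mutual information in \eqref{eq:off}, by
convexity in the channel. After averaging, $T$ is independent of $X$, and given $T=i$ the
channel is binary symmetric with some capacity $e_i$. Therefore
\begin{gather*}
\E[X\hS]\le(1-\tau)\psi(e_0)+\tau\psi(e_1),\\
(1-\tau)e_0\le\theta_c,\qquad(1-\tau)e_0+\tau e_1\le\theta_c+\theta_c'.
\end{gather*}
We maximize this bound over $\tau\le r$ and $e_0,e_1\ge0$. Replacing $\tau$ by $r$ and
$e_1$ by $((r-\tau)e_0+\tau e_1)/r$ preserves the constraints and, by concavity, does not
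decrease the bound. So we may take $\tau=r$.

If $\theta_c'=\infty$, monotonicity gives the result. Otherwise we may take the second
constraint with equality. The bound is then concave in $e_0$ and has a maximum at
$e_0=e_1=\theta_c+\theta_c'$. Imposing the first constraint gives $e_0=c_0$ and
$e_1=c_1$. An independent flag of probability $r$, together with binary symmetric
channels of capacities $\min\{c_i,1\}$, attains this value. In both constructions $\hS$
is uniform.
\hfill$\blacksquare$

\end{document}
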